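# The Number of Trust Regions Needed to Shrink the Dual of the Cutting Stock Problem

Claude

*Autonomous unpublished manuscript*

For rolls of size $C$, the maximal dual solutions of the cutting stock problem are described by about $C^2/12$ superadditivity constraints. A box around a known dual solution can make many of them redundant. We ask how many boxes must be available if each is to leave at most $r$ constraints and if, for every demand vector, one of them is to contain a maximal dual solution of relative error at most $C^{-3}$. For $C\le r\le cC^2$, where $c$ is a small constant, we show that the least such number $L$ satisfies $\ln L=C^{3/2+o(1)}/\sqrt r$. The upper bound uses hypergraph containers, and the lower bound uses an explicit family of dual solutions. We then allow arbitrary dual cuts and auxiliary variables, and prove that $\ln L\ge C^{2-o(1)}/r$ is still necessary for the same accuracy and range of $r$. These results concern the size of complete linear descriptions, not running times.

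*Key words:* cutting stock; dual cuts; trust regions; hypergraph containers; extended formulations

## 1. Introduction

In the cutting stock problem (CSP), items of given sizes and demands have to be cut from as few rolls of size $C$ as possible. The linear relaxation of Gilmore and Gomory (1961) is usually solved by column generation, and its convergence is often improved by restricting the dual variables. Marsten et al. (1975) confine them to a box. Valério de Carvalho (2005) adds cuts that express superadditivity. Ben Amor et al. (2006) study cuts that need to preserve only one optimal dual solution.

Clautiaux et al. (2011) combine these ideas. They impose symmetry, cut off dual solutions that are already known, bound the dual values, and place a trust region around the best member of a stock of dual-feasible functions. In their Discussion 1, they observe that the full system of superadditivity constraints is close to the model of Dyckhoff (1981) and may be too large to be useful. They keep only part of it, and leave the tradeoff to experiment.

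We study how much prior knowledge is needed to discard most of these constraints safely. Any rule that selects a trust region defines a *library*, namely the set of regions it can output. If the library has $L$ members, the selection carries $\log_2L$ bits of information about the instance.

Our first result is a construction. For $r\ge C$ and relative error $\varepsilon$, there is a library with
$$\ln L=O\big(C^{3/2}r^{-1/2}\ln^{5/2}(C/\varepsilon)\big)$$
in which the bounds of each box imply all but $r$ of the constraints (Theorem 1). Our second result shows that this is optimal up to a factor $C^{o(1)}$ when $\varepsilon=C^{-3}$ and $C\le r\le cC^2$ (Theorem 2). At this accuracy, reducing the system to $C^{3/2}$ constraints takes $C^{3/4+o(1)}$ bits. Reducing it merely by a large constant factor already takes $2^{\Omega(\sqrt C)}$ boxes.

Our third result covers every other linear restriction of the dual, including cuts that exclude known solutions. Even with auxiliary variables, regions with $C^{2-\delta}$ inequalities require $\exp(C^{\delta-o(1)})$ members, for fixed $0<\delta<1$ and the same accuracy (Theorem 3). In particular, a stock of dual-feasible functions with a fixed number of polynomially bounded integer parameters cannot lower the exponent 2, whichever region is attached to each function.

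The closest earlier work is on extended formulations. Angulo et al. (2015) study the removal of known vertices from a polytope. Pokutta and Van Vyve (2013) and Pelleriti and Pokutta (2026) prove lower bounds for single formulations of knapsack polytopes. Cevallos et al. (2018) and Schade et al. (2023) treat mixed-integer formulations, which describe unions of polyhedra. These knapsack bounds concern 0/1 problems with exponentially large weights and are measured in the number of items. We know of no earlier tradeoff between the number and the size of regions in terms of the roll size. The combinatorial tools that we borrow are credited where they are used.

Section 2 gives the definitions. Section 3 constructs the library. Section 4 describes the hard instances, which are used for boxes in Section 5 and for arbitrary cuts in Section 6.

## 2. Definitions and previous results

### 2.1. Maximal dual solutions

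As in Clautiaux et al. (2011), every size in $\{1,\dots,C\}$ has a dual variable. We assume $C\ge3$ and put $\pi_0=0$. A *pattern* is a multiset $t$ of sizes with sum at most $C$, and we write $\pi(t)=\sum_{i\in t}\pi_i$. Let $\mathcal D$ be the set of vectors $\pi\ge0$ with $\pi(t)\le1$ for every pattern. For a demand vector $b\in\mathbb N^C$, the linear programming bound is
$$OPT(b)=\max\{b\cdot\pi:\pi\in\mathcal D\}.$$

Let $\mathcal M$ be the set of componentwise maximal points of $\mathcal D$. Every point of $\mathcal D$ is dominated by a point of $\mathcal M$.

**Proposition 1** (Carlier and Néron, 2007; see Proposition 1 of Clautiaux et al., 2011). *A point of $\mathcal D$ is maximal if and only if it is nondecreasing, superadditive, and satisfies $\pi_i+\pi_{C-i}=1$ for $0\le i\le C$.*

Under symmetry, $\pi_i+\pi_j\le\pi_{i+j}$ is the same as $\pi_i+\pi_j+\pi_{C-i-j}\le1$. Hence $\mathcal M$ is the polytope defined by
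$$\pi_i\ge0,\qquad \pi_i+\pi_{C-i}=1\qquad(0\le i\le C),\tag{1}$$
$$\pi_i+\pi_j+\pi_k\le1\qquad(i,j,k\ge1,\ i+j+k=C).\tag{2}$$
We call the constraints (2) *rows*, and identify each row with its multiset $\{i,j,k\}$.

### 2.2. Libraries of regions

**Definition 1.** *A library is a family of polyhedra $Q_1,\dots,Q_L\subseteq\mathcal D$. It is $\varepsilon$-accurate if, for every $b\in\mathbb N^C$, some $Q_\ell$ contains a point $\pi$ with $b\cdot\pi\ge(1-\varepsilon)OPT(b)$.*

The index $\ell$ may depend on $b$ in any way. A recorded dual solution is a region with a single point.

**Definition 2.** *A box region is a set $B\cap\mathcal M$, where $B=\{\pi:l_i\le\pi_i\le u_i\text{ for all }i\}$. Its size is the least number of linear inequalities in $\pi$ that define it when added to (1) and to the bounds of $B$.*

A box region is the feasible set of constraints (18)–(22) of Clautiaux et al. (2011).

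We also use hypergraphs whose edges have three distinct vertices. Such a hypergraph is *linear* if two edges share at most one vertex. A vertex set is *independent* if it contains no edge. The rows with three distinct entries form a linear hypergraph, since two entries determine the third.

## 3. Boxes that make most rows redundant

We lower the upper bounds $u_i$ in rounds, by comparing them with a target solution. The comparisons are chosen so that few of them have a positive answer. This limits the number of boxes that can be produced.

### 3.1. A general result

The following lemma is a form of the container method of Kleitman and Winston (1982), Balogh et al. (2015) and Saxton and Thomason (2015). We prove the version that we need.

**Lemma 1.** *Let $H$ be a linear hypergraph on $n$ vertices, let $m_0>0$, and let $I$ be an unknown independent set. There is a deterministic strategy that asks at most $4n^3$ questions of the form "is $v\in I$?", receives $O(n^{3/2}/\sqrt{m_0})$ positive answers, and finds a set $W$ disjoint from $I$ that meets all but at most $m_0$ edges.*

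*Proof.* Suppose that $H$ has $m\ge1$ edges. We describe a step that asks at most $4n$ questions, receives $O(n^{3/2}/\sqrt m)$ positive answers, and finds vertices outside $I$ that meet $\Omega(m)$ edges. The lemma follows by deleting these edges and repeating while more than $m_0$ remain. There are at most $n^2$ steps, and the numbers of positive answers are bounded by a geometric series.

Put $d=\lfloor m/(2n)\rfloor$. If $d$ is below a sufficiently large absolute constant, ask about every vertex.

Otherwise, split each vertex $v$ into $\lceil\deg(v)/(8d)\rceil$ clones of degree at most $8d$. A clone belongs to $I$ when its original does. There are at most $n+3m/(8d)\le2n$ clones. Repeatedly delete clones of degree less than $d/2$, with their edges. This loses at most $nd\le m/2$ edges. The remaining hypergraph $H'$ is linear, has $n'\le2n$ vertices, and has all degrees in $[d/2,8d]$. Moreover $n'd\ge3m/16$. It therefore suffices to find $\Omega(n')$ vertices of $H'$ outside $I$.

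*First phase.* Put $\beta=1/96$ and $D=\lceil\sqrt d\rceil$. Start with $A=V(H')$ and an empty graph $\Gamma$. While $|A|\ge(1-\beta)n'$, the set $A$ spans at least $n'd/6-8d\beta n'=n'd/12$ edges. Choose a vertex $v$ lying in at least $d/4$ of them, and ask about it. If $v\in I$, add to $\Gamma$ the pair $\{x,y\}$ for every such edge $\{v,x,y\}$. In either case, remove from $A$ the vertex $v$ and all vertices whose degree in $\Gamma$ has reached $D$.

By linearity, the added pairs are new and form a matching. Thus $\Gamma$ has maximum degree at most $D$, and there are at most $2n'D/d=O(n'/\sqrt d)$ positive answers. For large $d$, this is at most $\beta n'/3$. If there are at least $\beta n'/3$ negative answers, we are done. Otherwise at least $\beta n'/3$ vertices have degree $D$, so $\Gamma$ has at least $\beta n'D/6$ edges. None of these edges lies inside $I$.

*Second phase.* Put $\beta'=\beta/12$ and reset $A=V(H')$. While $|A|\ge(1-\beta')n'$, the graph $\Gamma[A]$ has at least $\beta'n'D$ edges. Ask about a vertex of degree at least $2\beta'D$ in this graph, and remove it from $A$. If it belongs to $I$, also remove its neighbors, which lie outside $I$.

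There are at most $n'/(2\beta'D)=O(n'/\sqrt d)$ positive answers. For large $d$, at least $\beta'n'/2$ of the removed vertices are therefore known to lie outside $I$. □

### 3.2. Deriving the bounds

**Theorem 1.** *For $r\ge C$ and $0<\varepsilon<1$, there is an $\varepsilon$-accurate library of $L$ box regions with*
$$\ln L=O\!\left(\frac{C^{3/2}}{\sqrt r}\,\ln^{5/2}\frac C\varepsilon\right),$$
*such that the upper bounds of each box imply all but at most $r$ rows. In particular, each region has size at most $r$.*

*Proof.* Let $\pi^\circ_i=3(i/C)^2-2(i/C)^3$. This vector satisfies (1), and on a row $\{i,j,k\}$ it has sum $1-6ijk/C^3\le1-1/C^2$. Given $\pi\in\mathcal M$, put
$$\pi'=(1-\varepsilon)\pi+\varepsilon\pi^\circ,\qquad \sigma=\varepsilon/C^2,\qquad R=\lceil\log_{4/3}(3/\sigma)\rceil.$$
Then $\pi'\in\mathcal M$, $\pi'\ge(1-\varepsilon)\pi$, and $\pi'(t)\le1-\sigma$ for every row $t$. Apply Algorithm 1.

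> **Algorithm 1: Building a box that contains $\pi'$**
>
> 1. Set $u_i=1$ for all $i$, and $\Delta=3$. Keep every row with a repeated entry.
> 2. Repeat steps 3–5 exactly $R$ times.
> 3. Let $H$ consist of the rows not yet kept with $u(t)>1-\sigma+3\Delta/4$. Let $I=\{i:\pi'_i>u_i-\Delta/4\}$.
> 4. Obtain $W$ from Lemma 1 with $m_0=r/(2R)$. Keep the edges of $H$ that miss $W$.
> 5. Decrease $u_i$ by $\Delta/4$ for $i\in W$. Replace $\Delta$ by $3\Delta/4$.
> 6. Return the box with lower bounds $0$ and upper bounds $u$.

The set $I$ is independent in $H$, since an edge $t\subseteq I$ would have $\pi'(t)>1-\sigma$.

We claim that, between rounds, $\pi'\le u$ and $u(t)\le1-\sigma+\Delta$ for every row not kept. Both properties hold initially. The first is preserved because $W\cap I=\emptyset$. For the second, a row outside $H$ that is not kept already satisfies the new bound, and a row of $H$ that is not kept loses at least $\Delta/4$.

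At the end $\Delta\le\sigma$, so the bounds imply every row not kept. At most $C/2+r/2\le r$ rows are kept.

The library consists of the regions obtained as $\pi$ ranges over $\mathcal M$. It is $\varepsilon$-accurate because each box contains the corresponding $\pi'$. A run asks at most $4RC^3$ questions and receives at most $q=O(R^{3/2}C^{3/2}/\sqrt r)$ positive answers. The positions of these answers determine the box. Hence $L\le(4RC^3+1)^q$, which gives the stated bound. □

**Discussion 1.** Algorithm 1 uses the target solution to select its box. Theorem 1 therefore measures how much information about an optimum is sufficient. It does not give a fast way of obtaining that information from $b$.

## 4. Dual solutions that every library must approach

### 4.1. The item sizes

Let $H_N$ have three disjoint vertex classes, indexed by $x\in\{1,\dots,N\}$, $y\in\{1,\dots,N\}$ and $z\in\{2,\dots,2N\}$. Its $N^2$ edges are the triples with $x+y=z$. It is linear and has maximum degree $N$.

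We place disjoint copies of $H_N$ among the rows, following the idea of Ruzsa and Szemerédi (1978). Suppose that $pN\le C/10^6$, and that $U\subseteq\{1,\dots,p\}$ has $k$ elements and contains no three-term arithmetic progression. Choose an integer $i_0\equiv C\pmod2$ with $|i_0-C/3|\le1$, and write $C=3i_0+2e$. Then $|e|\le1$. For $u\in U$, give the vertices of copy $u$ the sizes
$$\begin{aligned}
x&\mapsto i_0+2\,[\,11N(7p+u)+x\,],\\
y&\mapsto i_0+2\,[\,11N(14p+u)+y\,],\\
z&\mapsto i_0+2\,[\,-11N(21p+2u)+e-z\,].
\end{aligned}$$
These sizes are distinct, have the parity of $C$, and lie within $600pN$ of $C/3$. They form a set $V\subseteq(0.33C,0.34C)$.

**Lemma 2.** *The rows contained in $V$ are exactly the edges of the $k$ copies.*

*Proof.* Every edge has sum $C$. Conversely, take three sizes of $V$ with sum $C$. Their offsets $x$, $y$ or $e-z$, together with the term $-e$, contribute at most $6N+4<11N$ in absolute value. So the three coefficients of $11N$ sum to zero.

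The terms in $u$ contribute at most $6p$ in absolute value to this sum. So three numbers from $\{7p,14p,-21p\}$ sum to zero, which forces one vertex from each class. Their copies satisfy $u+u'=2u''$, and hence coincide. Finally $x+y=z$. □

**Lemma 3.** *For every constant $K_0\ge1$, there are $c,c'>0$ with the following property. If $C\le r\le cC^2$ and $s=C^2/r$, the parameters can be chosen so that*
$$N\ge K_0,\qquad kN^2\ge K_0r,\qquad k\ge s\,e^{-c'\sqrt{\ln s}},\qquad k\sqrt N\ge\sqrt{Cs}\,e^{-c'\sqrt{\ln s}}.$$

*Proof.* Behrend (1946) gives progression-free sets with $k\ge p\exp(-c_0\sqrt{\ln p})$, for an absolute constant $c_0$. Put
$$\Lambda=\exp(c_0\sqrt{\ln s}),\qquad p=\left\lfloor\frac{s}{4\cdot10^{12}K_0\Lambda}\right\rfloor,\qquad N=\left\lfloor\frac C{10^6p}\right\rfloor.$$
For small $c$ we have $p\ge1$. Since $s\le C$, we have $N\ge K_0$. The other claims follow from $k\ge p/\Lambda$ and $N\ge C/(2\cdot10^6p)$. □

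### 4.2. The solutions $\pi^\xi$

Choose an integer $h\equiv C+1\pmod2$ with $|h-0.36C|\le1$. Put
$$g=C+1-2h,\qquad\lambda=1/(h-g).$$
Since $C\ge10^6$, we have $g>C/4$, $V\subseteq(g,h-3)$ and $\lambda\ge10/C$.

Let $\mathcal K$ be the set of $\xi\in[0,1]^V$ with $\xi(t)\le2$ for every edge $t$. Extend $\xi$ by $\xi_{h-1}=\xi_{h-3}=1$, and by zero elsewhere. Three sizes of $V\cup\{h-1,h-3\}$ that are not all in $V$ have sum greater than $C$. Thus $\xi(t)\le2$ holds for every row. Define
$$a_i=\begin{cases}i-1+2\xi_i&\text{if }i\equiv C\pmod 2,\\ i&\text{otherwise,}\end{cases}
\qquad
\pi^\xi_i=\min\Big\{\frac12,\ \max\Big\{0,\frac{\lambda(a_i-g)}2\Big\}\Big\}$$
for $0\le i\le C/2$, and extend $\pi^\xi$ by symmetry. For an independent set $S\subseteq V$, we write $\pi^S$ when $\xi$ is its indicator vector.

For $i\in V$, the variable $\xi_i$ affects only $\pi_i^\xi$ and $\pi^\xi_{C-i}$, with coefficients $\lambda$ and $-\lambda$. For every edge $t$,
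$$1-\pi^\xi(t)=\lambda\,(2-\xi(t)).\tag{3}$$

**Proposition 2.** *If $\xi\in\mathcal K$, then $\pi^\xi\in\mathcal M$.*

*Proof.* The vector satisfies (1), is nondecreasing, and vanishes on sizes at most $g$. Consider a row.

If it contains a size $C-i>C/2$, its other two sizes sum to $i$. At most one of them has a positive value, and this value is at most $\pi^\xi_i$. So the row holds.

Otherwise all three values are at most $1/2$, and we may assume that all are positive. The number of sizes in the row with the parity of $C$ is one or three. In the first case, the three numbers $a_i$ sum to at most $C+1$. In the second, they sum to $C-3+2\xi(t)\le C+1$. The sum of the values is therefore at most $\lambda(C+1-3g)/2=1$. □

### 4.3. The demands

**Proposition 3.** *For every independent set $S\subseteq V$, there is a positive demand vector $b$ with at most $6C$ items such that*
$$q\in\mathcal D,\quad b\cdot q\ge(1-\varepsilon)OPT(b)\quad\Longrightarrow\quad\|q-\pi^S\|_\infty\le\varepsilon C^2\lambda.$$

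*Proof.* Let $b$ be the sum of the following patterns, where a size zero is omitted:

1. $\{i,C-i\}$ for $0\le i\le C/2$;
2. $\{i,C-i-1\}$ for each $0\le i<C$ with $\pi^S_i=\pi^S_{i+1}$;
3. $\{h-1,\,a,\,g+h-a\}$ and $\{h-3,\,a+2,\,g+h-a\}$ for $a=g,g+2,\dots,h-2$.

There are at most $2C$ patterns in this list, and $\pi^S$ has value 1 on each. Hence $OPT(b)$ is their number.

Put $\delta=2C\varepsilon$, and let $\hat q\in\mathcal M$ dominate $q$. Since all demands are at least 1, we have $\|\hat q-q\|_\infty\le b\cdot(\hat q-q)\le\delta$. The total slack of $\hat q$ on the listed patterns is also at most $\delta$.

A pattern of the second kind has slack $\hat q_{i+1}-\hat q_i$. So $\hat q$ varies by at most $\delta$ on any interval where $\pi^S$ is constant. In particular, $\hat q_g\le\delta$ and, by symmetry, $|\hat q_h-1/2|\le\delta$.

For the third kind, $\hat q_{a+2}-\hat q_a$ equals $\gamma=\hat q_{h-1}-\hat q_{h-3}$ plus the difference of the two slacks. Summing gives
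$$|\hat q_{g+2j}-\hat q_g-j\gamma|\le\delta\qquad(0\le 2j\le h-g).$$
On the sizes $g,g+2,\dots,h$, the vector $\hat q$ is therefore within $2\delta$ of the linear interpolation of its end values, and so within $3\delta$ of $\pi^S$.

Every size at most $C/2$ shares an interval of constancy of $\pi^S$ with one of these sizes. Using symmetry, we obtain $\|\hat q-\pi^S\|_\infty\le4\delta$. Thus $\|q-\pi^S\|_\infty\le10C\varepsilon\le\varepsilon C^2\lambda$. □

From now on, put $\eta=\varepsilon C^2$. A region *captures* $S$ if it contains a point within $\eta\lambda$ of $\pi^S$ in every coordinate. By Proposition 3, every independent set is captured by some member of an $\varepsilon$-accurate library.

## 5. A matching lower bound for boxes

### 5.1. Rows that a box cannot remove

Consider a box region that captures at least one set. A vertex is *fixed in* if it belongs to all captured sets, *fixed out* if it belongs to none, and *loose* otherwise. An edge is loose if its three vertices are loose. The next proof is a hiding-set argument in the sense of Kaibel and Weltge (2015).

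**Lemma 4.** *If $\eta\le1/100$, the size of the region is at least the number of loose edges.*

*Proof.* Fix a point $q$ of the region that witnesses the capture of some set. For a loose edge $t$, let $\xi^t$ equal $3/4$ on $t$, $1/10$ on the other loose vertices, 1 on the vertices fixed in, and 0 on those fixed out.

Let $q^t$ agree with $\pi^{\xi^t}$ at the sizes $i$ and $C-i$ for all loose $i$, and with $q$ elsewhere. Each modified coordinate lies between its values at two points of the box. Hence $q^t$ lies in the box and satisfies (1). By (3), it violates the row $t$.

We show that $(q^t+q^{t'})/2\in\mathcal M$ for distinct loose edges $t,t'$. No inequality valid for the region can then exclude both points, and the lemma follows.

Put $\bar\xi=(\xi^t+\xi^{t'})/2$. An edge with no loose vertex has sum at most 2. An edge with a loose vertex has at most one vertex fixed in, because captured sets are independent. By linearity, its sum under $\bar\xi$ is at most $1.6$ if it is $t$ or $t'$, and at most $1+3/4+1/10=1.85$ otherwise. We can therefore change any one loose coordinate of $\bar\xi$ by $\pm1/10$ without leaving $\mathcal K$.

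A row cannot contain both $i$ and $C-i$. By Proposition 2, every row that contains a modified coordinate thus has slack at least $\lambda/10$ at $\pi^{\bar\xi}$. The midpoint is within $\lambda/100$ of $\pi^{\bar\xi}$ in every coordinate, so it satisfies these rows. It satisfies the other rows because $q$ does. □

### 5.2. Counting the boxes

**Theorem 2.** *There are absolute constants $c,c'>0$ with the following property. Let $C\le r\le cC^2$ and $0\le\varepsilon\le1/(100C^2)$. Every $\varepsilon$-accurate library of $L$ box regions of size at most $r$ satisfies*
$$\ln L\ge\frac{C^{3/2}}{\sqrt r}\,\exp\Big(-c'\sqrt{\ln(C^2/r)}\Big).$$

*Proof.* Apply Lemma 3 with $K_0=10^5$, and put $m=\lfloor\sqrt N/4\rfloor$. We choose a random independent set $S$, independently in each copy. Let each of $A$ and $A'$ be the set of outcomes of $m$ independent uniform draws from $\{1,\dots,N\}$. Put into $S$ the vertices $x\in A$, $y\in A'$ and $z\notin A+A'$.

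Fix a region that captures some set. Since $r\le kN^2/4$, Lemma 4 shows that at least $k/2$ copies have at most $N^2/2$ loose edges. Consider such a copy. A fixed vertex is of one of six kinds, according to its class and to whether it is fixed in or out. Some kind meets at least $N^2/12$ edges, and so has at least $N/12$ vertices. We bound the probability that $S$ agrees with the fixed vertices of this kind.

1. *Vertices $x$ or $y$ fixed in, or vertices $z$ fixed out.* The probability is zero, because $A$, $A'$ and $A+A'$ each have at most $m^2\le N/16$ elements.
2. *Vertices $x$ or $y$ fixed out.* The probability is at most $(11/12)^m$.
3. *Vertices $z$ fixed in.* The product $A\times A'$ must avoid at least $N^2/12$ given pairs. At least $N/24$ values of $x$ occur in at least $N/24$ of these pairs each. Either $A$ misses all these values, or $A'$ misses all partners of the first such value in $A$. The probability is at most $2(23/24)^m$.

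In every case the probability is at most $2e^{-m/24}\le e^{-\sqrt N/240}$. By independence, the region captures $S$ with probability at most $e^{-k\sqrt N/480}$.

Since $S$ is always captured by some region, $\ln L\ge k\sqrt N/480$. Lemma 3 gives the result, after increasing $c'$. □

## 6. Arbitrary dual cuts and auxiliary variables

We now allow a region to be any projection of a system with $r$ inequalities and any number of equations. We use the factorization argument of Yannakakis (1991), with an estimate of the corruption type (Razborov, 1992). The estimate has to remain valid after conditioning on an event of probability $1/L$.

### 6.1. A random independent set

For an independent set $S$, let $E_2$ be the set of edges with exactly two vertices in $S$.

**Lemma 5.** *There is an absolute constant $K\ge2$ with the following property. For every $N$, there is a random pair $(S,E_1)$, where $S$ is independent in $H_N$ and $E_1$ is a set of edges each having exactly one vertex in $S$, such that:*

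1. *every edge belongs to $E_1$ with probability at least $1/K$, and to $E_2$ with probability at least $1/K$;*
2. *every nonempty edge set $R$ has a subset $P$ with $|P|\ge\sqrt{|R|}/K$ and*
$$\Pr\big[\,|P\cap E_1|>K|P\cap E_2|\,\big]\le K/|P|^3.$$

*Proof.* Let $\mathbb T=\mathbb R/\mathbb Z$. For $j=1,\dots,7$, choose $\alpha_j,\theta_j,\theta_j'$ independently and uniformly in $\mathbb T$. Give the vertices the following phases and arcs.

| Vertex | Phase $j$ | Arc |
|---|---|---|
| $x$ | $\alpha_jx+\theta_j$ | $J_1=(5/12,\,7/12)$ |
| $y$ | $\alpha_jy+\theta'_j$ | $J_2=(-1/12,\,7/12)$ |
| $z$ | $\alpha_jz+\theta_j+\theta'_j$ | $J_3=(2/12,\,4/12)$ |

A vertex belongs to $S$ if at least five of its phases lie in its arc. An edge inside $S$ would have an index $j$ at which all three phases lie in their arcs. This is impossible, since $J_1+J_2$ is disjoint from $J_3$.

Put $\rho=1/48$, and identify an edge with its point $(x,y)$. Let $E_1$ consist of the edges for which all phases of $x$ and $y$ are at distance less than $\rho$ from zero. Of the three vertices of such an edge, only $y$ belongs to $S$. The two probabilities in statement 1 are at least $24^{-14}$ and $9^{-7}$.

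*A sampling estimate.* Let $d\in\{1,2\}$, and let $O\subseteq\mathbb T^d$ be nonempty and open. Choose a real trigonometric polynomial $\varphi\le\mathbf 1_O$ with constant term $\gamma>0$. It is obtained by uniformly approximating a continuous bump function and subtracting a small constant. Let $F$ be its set of nonzero frequencies. Call a finite nonempty set $P\subseteq\mathbb Z^d$ *separated* if $v\mapsto f\cdot v$ is injective on $P$ for every $f\in F$.

We claim that, for separated $P$ and fixed $\tau_1,\dots,\tau_7\in\mathbb T^d$, the following holds with probability $1-O(|P|^{-3})$:
$$\Omega(|P|)\text{ points }v\in P\text{ have }\alpha_jv+\tau_j\in O\text{ for at least five indices }j.\tag{4}$$
The constants depend only on the set $O$.

For nonempty $P'\subseteq P$, orthogonality shows that $\sum_{v\in P'}\exp(2\pi\mathrm i\,\alpha_jf\cdot v)$ has $L^2$ norm $\sqrt{|P'|}$ for each $f\in F$. Thus $\sum_{v\in P'}\varphi(\alpha_jv+\tau_j)-\gamma|P'|$ has $L^2$ norm $O(\sqrt{|P'|})$. By Chebyshev's inequality, at least $\gamma|P'|/2$ points land in $O$, except with probability $O(1/|P'|)$.

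Start with $P'=P$ and reveal the $\alpha_j$ in order. After a success, retain only the points that landed in $O$. After a failure, leave $P'$ unchanged. We always have $|P'|\ge(\gamma/2)^7|P|$, so each step fails with conditional probability $O(1/|P|)$. Three or more failures have probability $O(|P|^{-3})$. This proves (4).

*Choice of $P$.* Take $O=J_1\times J_2$, with its frequency set $F$. Choose a maximal separated subset of $R$. Every point of $R$ lies on a line that passes through a point of this subset and is orthogonal to some $f\in F$. Hence $R$ contains a set $P$ of at least $\sqrt{|R|/|F|}$ points that is either separated or contained in one such line.

If $P$ is separated, (4) gives $|P\cap E_2|=\Omega(|P|)$ with the required probability.

Otherwise, write $P=\{v_0+nw:n\in P_0\}$, where $P_0\subseteq\mathbb Z$ and $w$ is a primitive integer vector. We have $\|w\|_\infty\le w_{\max}$ for a constant $w_{\max}$ depending only on $F$. The $j$th phase pair of the point with index $n$ is $\tau_j+\alpha_jnw$, where $\tau_j=\alpha_jv_0+(\theta_j,\theta'_j)$. The family $(\tau_j)$ is independent of $(\alpha_j)$, and we condition on it.

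We may assume that, for every $j$, there is $\zeta_j\in\mathbb T$ with both coordinates of $\tau_j+\zeta_jw$ at distance less than $\rho$ from zero. Indeed, $P\cap E_1$ is empty otherwise.

If $w_1\ne0$, one of the two values $\zeta=\pm1/(2w_1)$ gives $\zeta w\in\{1/2\}\times[0,1/2]$. If $w_1=0$, choose $\zeta$ with $\zeta w=(0,1/4)$. Apply (4) in dimension one, where every set is separated, to $P_0$, the arc $(-\rho/w_{\max},\rho/w_{\max})$ and the shifts $-\zeta_j-\zeta$. With the required probability, $\Omega(|P|)$ edges of $P$ have at least five phase pairs at distance less than $2\rho$ from $\zeta w$ in each coordinate. These edges have $x,y\in S$ when $w_1\ne0$, and $y,z\in S$ when $w_1=0$. So they belong to $E_2$, and statement 2 follows for large $K$. □

### 6.2. Counting the regions

**Theorem 3.** *There are absolute constants $c,c'>0$ with the following property. Let $C\le r\le cC^2$ and $0\le\varepsilon\le c/C^2$. Suppose that each member of an $\varepsilon$-accurate library is a projection of a linear system with at most $r$ inequalities. Then the number $L$ of members satisfies*
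$$\ln L\ge\frac{C^2}{r}\,\exp\Big(-c'\sqrt{\ln(C^2/r)}\Big).$$

*Proof.* Take $K$ from Lemma 5, put $\delta=1/(16K)$, and require $c\le1/(24K^2)$. Apply Lemma 3 with a sufficiently large constant $K_0$. It suffices to show that $\ln L>\delta k/2$. Suppose the contrary.

*Conditioning on one region.* Draw the pair of Lemma 5 independently in each copy. This gives a product measure $\mu$ on a finite space. Some region $Q$ captures the resulting independent set on an event $\mathcal E$ of probability at least $1/L$.

We use a restriction argument of Göös et al. (2016). Choose an inclusion-maximal set $J$ of copies for which some outcome $\omega_J$ on these copies satisfies
$$\mu(\omega_J\mid\mathcal E)\ge e^{\delta|J|}\mu(\omega_J)>0.$$
The empty set qualifies. Since $\mu(\omega_J\mid\mathcal E)\le L\mu(\omega_J)$, we have $|J|\le k/2$.

Let $\nu$ be $\mu$ conditioned on $\mathcal E$ and $\omega_J$. From now on, consider only the $k'\ge k/2$ copies outside $J$, and let $E_1,E_2$ denote the unions over these copies. By maximality of $J$, an event $\mathcal A$ that depends on $j$ of them satisfies
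$$\nu(\mathcal A)\le e^{\delta j}\mu(\mathcal A).\tag{5}$$
In particular, each edge lies in $E_1$ with $\nu$-probability at least $1-e^\delta(1-1/K)\ge1/(2K)$.

*An estimate for every weight function.* Call an edge set $P$ *bad* if $|P\cap E_1|>2K|P\cap E_2|$. Every set $R$ of $n\ge1$ edges has a nonempty subset that is bad with $\nu$-probability $O(n^{-6/5})$. There are two cases.

1. If $R$ meets at least $n^{1/5}$ copies, let $P$ contain one edge from each. By Chernoff's bound, $|P\cap E_2|<|P|/(2K)$ has $\mu$-probability at most $e^{-|P|/(8K)}$. By (5), $P$ is bad with $\nu$-probability at most $e^{-|P|/(16K)}$.
2. Otherwise, one copy contains at least $n^{4/5}$ edges of $R$. Apply Lemma 5 to these edges, and (5) with $j=1$.

Remove such subsets repeatedly, to obtain a partition of $R$. The expected number of edges in bad parts is at most $\sum_{n\ge1}O(n^{-6/5})$, which is bounded by an absolute constant $K_1$. Hence
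$$\mathbb E_\nu\big[\,\beta(E_1)-2K\beta(E_2)\,\big]^+\le K_1\tag{6}$$
for every 0/1 function $\beta$ on the edges, where $\beta(E)=\sum_{t\in E}\beta(t)$. The left-hand side is convex in $\beta$, so (6) holds for all functions with values in $[0,1]$.

*Factorization.* For $q\in Q$ and an edge $t$, put $G_q(t)=(1-q(t))/\lambda$. This is nonnegative because $Q\subseteq\mathcal D$. By Farkas' lemma, it is a nonnegative combination of the constant 1 and the $r$ slacks of the system defining $Q$. Thus
$$G_q(t)=\sum_{i=0}^r\gamma_i(q)\beta_i(t),\qquad\gamma_i(q)\ge0,\quad\beta_i(t)\ge0,$$
where the functions $\beta_i$ do not depend on $q$. Discard those that vanish identically, and scale the others to have maximum 1.

For each outcome of $\nu$, take a point $q\in Q$ that witnesses the capture of $S$. By (3), $G_q(t)$ is within $3\eta$ of $2-|S\cap t|$. In particular $G_q\le3$, so $\gamma_i(q)\le3$ for every $i$. Therefore
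$$|E_1|-6K\eta\,k'N^2\ \le\ G_q(E_1)-2K\,G_q(E_2)\ \le\ 3\sum_i\big[\beta_i(E_1)-2K\beta_i(E_2)\big]^+.$$
Take expectations, and use (6) and $\eta\le1/(24K^2)$. We obtain
$$\frac{k'N^2}{4K}\le3K_1(r+1).$$
For large $K_0$, this contradicts $kN^2\ge K_0r$. □

**Discussion 2.** Theorems 2 and 3 use only the instances of Proposition 3, in which every size has a positive demand. Cuts that depend on which demands are zero therefore do not avoid the bounds. After these demands are multiplied by a suitable integer of order $C$, an error of one roll is within the required relative error. Both theorems thus apply to libraries that give $OPT(b)$ to within one roll on instances with $O(C^2)$ items.

## 7. Conclusion

For fixed $0<\delta<1$ and relative error $C^{-3}$, the smallest library of box regions of size $C^{2-\delta}$ has
$$\exp\big(C^{(1+\delta)/2+o(1)}\big)$$
members. Bounds on the dual values can therefore remove almost all superadditivity constraints using $o(C)$ bits of information, and Theorem 2 shows that the exponent cannot be improved.

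With arbitrary cuts and auxiliary variables, the logarithm of the smallest library size lies between $C^{\delta-o(1)}$ and $C^{(1+\delta)/2+o(1)}$. We have not closed this gap. Our lower bounds are asymptotic, with very small constants, and they do not cover a constant relative error. Nor do they bound the number of columns generated on a single instance, since column generation need not describe its whole trust region.
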